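# Smallest Intersecting Balls of Boxes in Nearly Linear Time at an Accelerated Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute a $(1+\varepsilon)$-approximate smallest intersecting ball of $n$ axis-aligned boxes in $\mathbb R^d$ in time $\widetilde O(N/\sqrt\varepsilon)$, where $N=O(nd)$ is the input size. The boxes may be flat or unbounded, so points with any number of missing coordinates are included. The previous bound for boxes was $\widetilde O(R^2nd/\varepsilon^2)$, where $R$ is the ratio of the input diameter to the optimal radius. Our bound has no geometric parameter, and its dependence on $\varepsilon$ is that of accelerated algorithms for the smallest enclosing ball of points. It also holds for the soft-margin problem with squared distances, for every penalty parameter. The algorithm is a continuous-time coordinate method that visits each coordinate at a rate set by the relative growth of its accumulated curvature. We also show that removing $R$ for polytopes or balls would solve linear feasibility in nearly linear time.

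## 1 Introduction

A *smallest intersecting ball* (SIB) of convex sets $\Omega_1,\dots,\Omega_n\subseteq\mathbb R^d$ is a ball of least radius $r^*$ that meets each of them. When the sets are points, it is the smallest enclosing ball (SEB). Axis-aligned bounding boxes (AABBs) are the basic model of imperfect points: each attribute of a record is known exactly, known to lie in an interval, or missing [3, 4].

A $(1+\varepsilon)$-approximate SEB can be found in $\widetilde O(nd/\sqrt\varepsilon)$ time [5, 6]. For the SIB of boxes in high dimensions, Zheng and Tan [1] obtained $O(R^2nd\log n/\varepsilon^2)$, where $R=D/r^*$ and $D$ is the diameter of the input. They suggested that faster rates should be possible. The parameter $R$ is at most 2 for points but is unbounded for boxes. Clipping the boxes reduces it to $O(\sqrt d)$, which still leaves a running time of $\widetilde O(nd^2/\varepsilon^2)$.

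In this paper we remove $R$ and lower the exponent of $1/\varepsilon$ from $2$ to $1/2$.

**Table 1.** Summary of the results. $N$ is the input size, and $\widetilde O$ hides powers of $\log(N/\varepsilon)$.

| Input | Previous work | This paper |
|---|---|---|
| AABBs (§4) | $\widetilde O(R^2nd/\varepsilon^2)$ [1] | $\widetilde O(N/\sqrt\varepsilon)$ |
| Points missing up to $k$ coordinates (§4.1) | $O(n^{k+1}d\,\mathrm{poly}(k/\varepsilon))$ [4] | $\widetilde O(N/\sqrt\varepsilon)$ for all $k$ |
| Points (§4.2) | $\widetilde O(nd+n\sqrt{d/\varepsilon})$ [6] | the same bound |
| Polytopes, balls (§4.3) | nearly linear times $R^2/\varepsilon^2$ [1] | removing $R$ is as hard as linear feasibility |
| AABBs, squared soft margin (§5) | – | $\widetilde O(N/\sqrt\varepsilon)$ |

***Contributions.*** Our main result (Theorem 2) is a randomized algorithm that finds a $(1+\varepsilon)$-approximate SIB of arbitrary AABBs in expected time
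$$O\big(N\varepsilon^{-1/2}\log^5(N/\varepsilon)\big).$$
Theorem 3 gives the same bound for the soft-margin problem with squared distances. Two reductions indicate the limits of these results. A smaller exponent of $1/\varepsilon$ would improve the rate of Sherman's algorithm [14] on sparse linear inequalities (Proposition 1). A nearly linear bound without $R$ for polytopes or balls would give one for linear feasibility (Proposition 2).

The difficulty is as follows. Accelerated methods for SEB use the fact that $\sum_i\lambda_i\|z-p_i\|^2$ has the same curvature for every probability vector $\lambda$. For boxes, the curvature of $\sum_i\lambda_i\operatorname{dist}(z,\Omega_i)^2$ depends on $\lambda$, on the coordinate and on $z$, and it can vanish.

Our algorithm accumulates the weights $\lambda$ over time. It visits a coordinate more often while the curvature accumulated there is growing quickly in relative terms. Relative growth integrates to a logarithm. Hence a run of length $T$, which has error $\widetilde O(1/T)$, needs only $\widetilde O(\sqrt T)$ visits per coordinate.

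***Related Work.*** Löffler and van Kreveld [3] solved the problem for squares in the plane. Gao, Langberg and Schulman [4] treated convex sets of dimension $k$, and obtained expected time $O(nd\,\mathrm{poly}(1/\varepsilon))$ for lines and segments. Zheng and Tan [1, 2] handle general convex objects through symmetric cone games. Barakat et al. [9] improved the rate for such games to $1/\varepsilon$, with a bound that depends on the scale of the instance. Interior point methods solve all the problems in Table 1 in polynomial, but in general superlinear, time. For points, the algorithms of [7, 8] are faster than [6] in some ranges of the parameters, and we do not improve them.

Running times free of scale parameters are well studied in resource sharing and positive linear programming [10, 11, 12], where the bounds contain a factor of at least $1/\varepsilon$. Diakonikolas et al. [13] obtained a scale-free rate of $1/\sqrt\varepsilon$ for least squares with nonnegative data, which has fixed curvature.

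The closest technique to ours is that of Sidford and Tian [15], who sample coordinates according to their changing smoothness. We also use three other known ideas:

- acceleration by pairing an optimistic player with one who follows the leader [16, 17];
- logarithmic accounting for accumulated curvature [18];
- continuous dynamics with updates at Poisson times [19].

***Outline.*** Section 2 proves the one-dimensional estimates. Section 3 defines a game on boxes and solves it. Section 4 treats SIB, and Section 5 treats its soft-margin variant. Section 6 concludes.

## 2 Boxes and weighted squared distances

Let $\Omega_i=\prod_j[a_{ij},b_{ij}]$ be nonempty, where the endpoints may be infinite. An *entry* is a pair $(i,j)$ whose interval is not the whole line. Let $S_i$ be the set of coordinates in which box $i$ has an entry, and let $n_j$ be the number of entries in coordinate $j$. Put $N=n+d+\sum_jn_j$. We work in the real RAM model with $\exp$, $\ln$ and uniform random numbers.

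With $x_+=\max\{x,0\}$, we have
$$\operatorname{dist}(z,\Omega_i)^2=\sum_j\phi_{ij}(z_j),\qquad \phi_{ij}(y)=(y-b_{ij})_+^2+(a_{ij}-y)_+^2 .$$
Suppose $\Omega_i$ meets an axis-aligned cube $\mathcal K$. Then projecting a point onto $\mathcal K$ does not increase its distance to $\Omega_i$. Also, $\operatorname{dist}(z,\Omega_i)=\operatorname{dist}(z,\Omega_i\cap\mathcal K)$ for $z\in\mathcal K$. Both facts hold coordinate by coordinate.

### 2.1 The activity of a coordinate

For the rest of this section we fix one coordinate and drop its index. Let $[a_i,b_i]\subseteq[0,1]$ for $i\in I$. Each $\phi_i$ is then convex and 2-Lipschitz on $[0,1]$. Let $\phi_0$ be any convex, continuously differentiable, piecewise quadratic function, and put $I_0=I\cup\{0\}$.

Take weights $W_i>0$ and $\lambda_i\ge0$, with $W_0=t$ and $\lambda_0=1$. Define
$$Q=\sum_{i\in I_0}W_i\phi_i,\qquad \ell=\sum_{i\in I_0}\lambda_i\phi_i,$$
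$$W^+(\tau)=\sum_{i\in I:\,b_i<\tau}W_i,\qquad W^-(\tau)=\sum_{i\in I:\,a_i>\tau}W_i .$$
The function $W^+$ is nondecreasing, $W^-$ is nonincreasing, and almost everywhere
$$Q''\ge 2W^++2W^-. \tag{1}$$
The *activity* of the coordinate is
$$\chi=\sum_{i\in I}\lambda_i(\kappa_i^++\kappa_i^-),\qquad\text{where}\quad \kappa_i^+=\int_{b_i}^1\frac{d\tau}{W^+(\tau)},\quad \kappa_i^-=\int_0^{a_i}\frac{d\tau}{W^-(\tau)} .$$

**Lemma 1.** *Suppose the weights evolve in time with $\dot W_i=\lambda_i$, and each $W_i$ grows by a factor of at most $B$. Then $\int\chi\,dt\le2\ln B$.*

*Proof.* Exchanging the sum and the integral gives
$$\sum_{i\in I}\lambda_i\kappa_i^+=\int\frac{\dot W^+(\tau)}{W^+(\tau)}\,d\tau,$$
where $\tau$ ranges over the fixed subset of $[0,1]$ on which $W^+>0$. For each such $\tau$, the integral of $\dot W^+(\tau)/W^+(\tau)$ over time is at most $\ln B$. The same holds for $W^-$. ∎

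### 2.2 Two inequalities

The activity compares the current weights $\lambda$ with the accumulated weights $W$, at all positions and length scales at once.

**Lemma 2.** *Let $m$ minimize $Q$ on $[0,1]$, let $m<z\le1$, and let $y\in[m,z]$. Put $u_i(y)=\phi_i(y)-\phi_i(z)$ and $E(y)=Q(z)-Q(y)$. Then*

*(i)* $\ \sum_{i\in I}\lambda_iu_i(y)^2\le32\chi E(y)$;

*(ii)* $\ \ell(y)-\ell(m)\le(\chi+2/t)\,Q'(y)$.

*Proof.* Since $m<1$, we have $Q'\ge0$ on $[m,1]$.

*(i)* Taylor's formula at $y$ and (1) give
$$E(y)\ge2\int_y^z(z-\tau)\big(W^+(\tau)+W^-(\tau)\big)\,d\tau. \tag{2}$$
Consider the summand $(\,\cdot-b_i)_+^2$ of $\phi_i$. It vanishes on $[y,z]$ unless $s=z-b_i>0$. In that case put $\sigma=\min\{s,z-y\}$. The summand changes by at most $2s\sigma$ between $y$ and $z$.

Let $\tau\in(b_i,b_i+s/2)$. Then $W^+\ge W^+(\tau)$ on $[z-\sigma/2,z]$, so (2) gives $E(y)\ge\sigma^2W^+(\tau)/4$. Dividing by $W^+(\tau)$ and integrating over these $\tau$ yields $\kappa_i^+E(y)\ge s\sigma^2/8$. Since $s\le1$, the square of the change is at most $32\kappa_i^+E(y)$.

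For the summand $(a_i-\cdot\,)_+^2$, we may assume $s=a_i-y>0$, and we again put $\sigma=\min\{s,z-y\}$. For $\tau\in(a_i-s/2,a_i)$ we have $W^-\ge W^-(\tau)$ on $[y,y+\sigma/2]$, so $E(y)\ge\sigma^2W^-(\tau)/4$. As before, the square of the change is at most $32\kappa_i^-E(y)$.

The two changes have opposite signs. Hence $u_i(y)^2\le32(\kappa_i^++\kappa_i^-)E(y)$, which proves (i).

*(ii)* By (1) and $Q'(m)\ge0$,
$$Q'(y)\ge2\int_m^y(W^++W^-). \tag{3}$$
In particular, $Q'(y)\ge2\min\{y-m,\,y-\tau\}\,W^+(\tau)$ for every $\tau<y$. For $i\in I$ with $b_i<y$, it follows that
$$\phi_i(y)-\phi_i(m)\le(y-b_i)^2-(m-b_i)_+^2=2\int_{b_i}^y\min\{y-m,\,y-\tau\}\,d\tau\le\kappa_i^+Q'(y).$$
If $b_i\ge y$, then $\phi_i(y)\le\phi_i(m)$. So the indices in $I$ contribute at most $\chi Q'(y)$ to $\ell(y)-\ell(m)$.

It remains to bound the contribution of $\phi_0$. For $i\in I$ we have $-\phi_i'(\tau)\le2$ when $\tau<a_i$, and $-\phi_i'(\tau)\le0$ otherwise. By convexity of $Q$ and (3),
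$$t\big(\phi_0(y)-\phi_0(m)\big)=Q(y)-Q(m)+\sum_{i\in I}W_i\big(\phi_i(m)-\phi_i(y)\big)\le Q'(y)+2\int_m^yW^-\le2Q'(y).\qquad∎$$

## 3 Box distance games

Partition the boxes into a set $I$ of *inner* boxes, each of which meets the cube $[0,1]^d$, and a set $O$ of arbitrary *outer* boxes. Clip the inner boxes to the cube, keeping the sets $S_i$. For a threshold $v$, put
$$f_i(z)=\operatorname{dist}(z,\Omega_i)^2-v\quad(i\in I),\qquad f_0(z)=\sum_{i\in O}\big(\operatorname{dist}(z,\Omega_i)^2-v\big).$$
The outer boxes are needed only in Section 5. The *box distance game* is
$$\min_{z\in[0,1]^d}\ \max_{\mu\in[0,1]^I}\ f_0(z)+\sum_{i\in I}\mu_if_i(z).$$
Let $G(\mu)$ be the minimum of this payoff over $z\in[0,1]^d$ for a fixed $\mu$. It separates over the coordinates and can be computed in $O(N\log N)$ time.

We write $Q_j,\ell_j,W_j^\pm,\chi_j$ for the quantities of Section 2.1 in coordinate $j$, taking $\phi_{0j}=\sum_{i\in O}\phi_{ij}$. Let $m_j$ be the smallest minimizer of $Q_j$ on $[0,1]$. Define
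$$\psi(x)=\ln(1+e^x),\qquad \alpha=\alpha(t)=\min\{t,\sqrt t\}.$$

The algorithm keeps a center $z$, scores $x_i$ and accumulated weights $W_i$. The current weights are $\lambda_0=1$ and $\lambda_i=\psi'(x_i)\in(0,1)$ for $i\in I$. Let $\widehat W_i$ be $W_i$ rounded down to an integer power of two, and let $\widehat W_j^\pm$ be the sums formed from the rounded weights.

The inputs are an accuracy $\delta\in(0,1]$ and a number $M\ge1$ with $|f_i|\le M$ on the cube for all $i\in I_0$.

> **Algorithm 1.** Solving the box distance game
>
> 1. Let $t_0=1/(NM)$ and $T=(7+\ln N)/\delta$. Choose any $z\in[0,1]^d$. Set $W_i=t_0$ for $i\in I_0$. Set $x_0=t_0f_0(z)$, and $x_i=t_0f_i(z)-\ln N$ for $i\in I$.
> 2. Let $t$ run from $t_0$ to $T$, with $\dot x_i=f_i(z)$ and $\dot W_i=\lambda_i$ for $i\in I_0$. Meanwhile, run the following Poisson clocks.
>    - Coordinate $j$ has a clock of rate $16/\alpha(t)$. When it rings, call Update$(j)$.
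>    - Inner box $i$ has a clock of rate $256\sqrt T\,|S_i|\,\lambda_i/\widehat W_i$. When it rings, draw $j\in S_i$ and $\tau\in[0,1]$ uniformly. If $\tau>b_{ij}$, call Update$(j)$ with probability $\widehat W_i/\widehat W_j^+(\tau)$. If $\tau<a_{ij}$, call it with probability $\widehat W_i/\widehat W_j^-(\tau)$.
> 3. Return $\mu_i=W_i(T)/T$ for $i\in I$, and $\bar z=\frac1T\Big(\alpha(T)z(T)+\int_{t_0}^T(1-\alpha'(t))\,z(t)\,dt\Big)$.
>
> **Update$(j)$**
>
> 1. If $\ell_j(z_j)\le\ell_j(m_j)$, do nothing and return.
> 2. Let $\theta=1/(1+128\alpha^2\chi_j)$. Obtain $y$ by moving from $z_j$ towards $m_j$ by the distance $\min\{\theta|z_j-m_j|,\ 1/(2\alpha)\}$.
> 3. Add $\alpha\big(\phi_{ij}(y)-\phi_{ij}(z_j)\big)$ to $x_i$ for each $i\in I_0$. Then set $z_j=y$.

Note that $W_0=t$ and $t_0\le W_i\le t$ throughout. Since $W_i/2<\widehat W_i\le W_i$, the total rate $\rho_j$ at which Update$(j)$ is called satisfies
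$$\frac{16}{\alpha}+256\sqrt T\,\chi_j\ \le\ \rho_j\ \le\ \frac{16}{\alpha}+512\sqrt T\,\chi_j. \tag{4}$$

Let $\mathcal Q(z)=\sum_{i\in I_0}W_if_i(z)$. It differs from $\sum_jQ_j(z_j)$ by a term independent of $z$. We analyse the algorithm through the potential
$$\Theta=x_0+\sum_{i\in I}\psi(x_i)+\mathcal Q(z)-2\min_{[0,1]^d}\mathcal Q .$$

**Lemma 3.** *In any state, let $\Gamma_j$ be the amount by which Update$(j)$ would decrease $\Theta$. Then*
$$\rho_j\Gamma_j\ge2\big(\ell_j(z_j)-\ell_j(m_j)\big).$$

*Proof.* Drop the index $j$, and put $g=\ell(z)-\ell(m)$. If $g\le0$, then $\Gamma=0$ and the claim holds. So let $g>0$. After reflecting $[0,1]$ if necessary, we have $m<z$.

Write the new position as $y=z-\beta(z-m)$, so that $0<\beta\le\theta$. Put $g'=\ell(z)-\ell(y)$. In the notation of Lemma 2, convexity gives
$$u_i(y)\le\beta u_i(m),\qquad E(y)\ge\beta E(m),\qquad g'\ge\beta g. \tag{5}$$

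*(i) The decrease of the potential.* For $i\in I_0$, define
$$\xi_i=(1-\theta)\beta u_i(m)+\theta u_i(y).$$
By (5), $u_i(y)\le\xi_i$. For $i\in I$, the Lipschitz bound gives $|\xi_i|\le2(z-y)\le1/\alpha$. By convexity of the square, Lemma 2(i) at $m$ and at $y$, and (5),
$$\alpha^2\sum_{i\in I}\lambda_i\xi_i^2\le32\alpha^2\chi\big(\beta^2E(m)+\theta E(y)\big)\le64\alpha^2\chi\theta E(y)\le\frac{E(y)}2 .$$
The function $\psi$ is increasing, and for $|s|\le1$ it satisfies
$$\psi(x+s)-\psi(x)=\ln\big(1+\psi'(x)(e^s-1)\big)\le\psi'(x)(s+s^2).$$
The update lowers $\mathcal Q(z)$ by $E(y)$ and leaves $\min\mathcal Q$ unchanged. Therefore
$$\Gamma\ge E(y)-\alpha\sum_{i\in I_0}\lambda_i\xi_i-\alpha^2\sum_{i\in I}\lambda_i\xi_i^2\ \ge\ \frac{E(y)}2+\alpha\big((1-\theta)\beta g+\theta g'\big). \tag{6}$$

*(ii) Comparison with the rate.* Since $\alpha^2\le t\le T$, the lower bound in (4) implies
$$\rho\ge\frac2{\alpha\theta}\qquad\text{and}\qquad\rho\ge8\alpha\Big(\chi+\frac2t\Big). \tag{7}$$
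If $\beta=\theta$, then (5) and (6) give $\Gamma\ge\alpha\theta g$. Hence $\rho\Gamma\ge2g$.

Otherwise $z-y=1/(2\alpha)$, and convexity gives $Q'(y)\le2\alpha E(y)$. By Lemma 2(ii), then (7), then (6),
$$2g\le2g'+4\alpha\Big(\chi+\frac2t\Big)E(y)\le\rho\Big(\alpha\theta g'+\frac{E(y)}2\Big)\le\rho\Gamma.\qquad∎$$

**Theorem 1.** *Algorithm 1 can be simulated exactly in expected time $O\big(N\delta^{-1/2}\log^{5/2}(NM/\delta)\big)$. It returns $\bar z\in[0,1]^d$ and $\mu\in[0,1]^I$ such that*
$$\mathbb E\Big[f_0(\bar z)+\sum_{i\in I}\big(f_i(\bar z)-\delta\big)_+-G(\mu)\Big]\le\delta .$$

*Proof.* *(i) The scores.* For $i\in I$, the quantity $x_i+\ln N-\alpha(t)f_i(z)$ is zero at $t_0$ and is unchanged by updates. Between updates its derivative is $(1-\alpha')f_i(z)$. Hence
$$x_i(t)+\ln N=\alpha(t)f_i(z(t))+\int_{t_0}^t(1-\alpha'(s))\,f_i(z(s))\,ds .$$
The same identity holds for $x_0$ without the term $\ln N$. The coefficients on the right are nonnegative and have total mass $t$. So the scores are bounded, $\bar z$ lies in the cube, and Jensen's inequality gives
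$$x_0(T)\ge Tf_0(\bar z),\qquad x_i(T)\ge Tf_i(\bar z)-\ln N\quad(i\in I). \tag{8}$$

*(ii) The potential.* Between updates, both $x_0+\sum_{i\in I}\psi(x_i)$ and $\mathcal Q(z)$ have derivative $\sum_{i\in I_0}\lambda_if_i(z)$.

The function $t\mapsto\min\mathcal Q$ is Lipschitz. Fix a time at which it is differentiable, and let $m=(m_j)_j$ at that time. The nonnegative function $t\mapsto\mathcal Q(m)-\min\mathcal Q$ vanishes there. So the derivative of $\min\mathcal Q$ equals $\sum_{i\in I_0}\lambda_if_i(m)$. Thus, for almost every $t$,
$$\dot\Theta=2\sum_{i\in I_0}\lambda_i\big(f_i(z)-f_i(m)\big)=2\sum_j\big(\ell_j(z_j)-\ell_j(m_j)\big).$$

The potential and all clock rates are bounded on $[t_0,T]$. The expected sum of the jumps of $\Theta$ therefore equals the expected integral of rate times jump size (Dynkin's formula [20]). By Lemma 3,
$$\mathbb E\,\Theta(T)-\Theta(t_0)=\mathbb E\int_{t_0}^T\Big(\dot\Theta-\sum_j\rho_j\Gamma_j\Big)dt\le0 .$$
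Initially $x_0\le1$, $\sum_{i\in I}\psi(x_i)\le\sum_{i\in I}e^{x_i}\le e$, and $|\mathcal Q|\le1$ on the cube. Hence $\mathbb E\,\Theta(T)\le7$.

*(iii) The output.* At time $T$ we have $\mathcal Q(z)\ge\min\mathcal Q=TG(\mu)$. Using $\psi(x)\ge x_+$ and (8),
$$\frac{\Theta(T)}T\ge f_0(\bar z)+\sum_{i\in I}\Big(f_i(\bar z)-\frac{\ln N}T\Big)_+-G(\mu).$$
Both $7/T$ and $(\ln N)/T$ are at most $\delta$, which proves the error bound.

*(iv) The number of events.* Put $\Lambda=\ln(T/t_0)=O(\log(NM/\delta))$. Lemma 1 gives $\int\chi_j\,dt\le2\Lambda$ along every run. Also $\int dt/\alpha\le\Lambda+2\sqrt T$. By (4), each coordinate receives $O(\sqrt T\Lambda)$ calls to Update in expectation.

Since $\int\lambda_i/\widehat W_i\,dt\le2\Lambda$, the clock of box $i$ rings $O(|S_i|\sqrt T\Lambda)$ times in expectation. The rounded weight $\widehat W_i$ changes $O(\Lambda)$ times.

*(v) Running time analysis.* Sort the endpoints in each coordinate once. Store $x_i$, $W_i$ and $f_i=f_i(z)$ as of the last time index $i$ was touched. For an inner box, after a further time $s$ the score and weight are
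$$x_i+sf_i\qquad\text{and}\qquad W_i+\frac{\psi(x_i+sf_i)-\psi(x_i)}{f_i}.$$
If $f_i=0$, the fraction is read as $s\psi'(x_i)$. So in constant time we can find when $W_i$ will reach a given value, or that it will not, assuming $f_i$ stays fixed.

The clock of box $i$ rings when $W_i$ passes a point of a Poisson process on $[t_0,T]$ whose intensity at $w$ is $256\sqrt T|S_i|/\widehat w$. This intensity is fixed and piecewise constant, so the points can be drawn in advance. The ring times of the coordinate clocks can also be drawn in advance.

Keep the next ring of each clock, and the next change of each $\widehat W_i$, in a priority queue. Keep the sums $\widehat W_j^\pm$ in binary trees over the sorted endpoints. The events then have the following costs.

- A ring costs $O(\log N)$, apart from any call to Update.
- A change of $\widehat W_i$ costs $O((1+|S_i|)\log N)$.
- Update$(j)$ refreshes the boxes with an entry in coordinate $j$, finds $m_j$ and $\chi_j$ by scanning the sorted endpoints, and reschedules those boxes. It costs $O((1+n_j)\log N)$.

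The point $\bar z$ is computed from the list of updates. By (iv), the expected total cost is $O(N\sqrt T\Lambda\log N)$. ∎

## 4 Smallest intersecting balls

We now apply Theorem 1 to the hard-margin problem.

**Problem 1 (SIB of boxes).** Minimize $r$ over $z\in\mathbb R^d$ and $r\ge0$, subject to $\operatorname{dist}(z,\Omega_i)\le r$ for all $i\in[n]$.

Put $a_j=\max_ia_{ij}$, $b_j=\min_ib_{ij}$ and $w=\max_j(a_j-b_j)_+$. Thus $w$ is the largest gap between two boxes in a single coordinate, and $w\le2r^*$.

**Theorem 2.** *For $\delta\in(0,1]$, one can compute in expected time $O(N\delta^{-1/2}\log^5(N/\delta))$ a ball that meets every box and whose radius $r$ satisfies*
$$r^2\le(r^*)^2+4\delta w^2$$
*with probability at least $1-1/N$. In particular, for $\varepsilon\in(0,1]$, a $(1+\varepsilon)$-approximate SIB of boxes is found with this probability in expected time $O(N\varepsilon^{-1/2}\log^5(N/\varepsilon))$.*

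*Proof.* *(i) Reduction to the unit cube.* If $a_j\le b_j$, the intervals in coordinate $j$ have a common point. Fix $z_j$ at such a point and delete the coordinate. If no coordinate remains, then $r^*=0$ and we are done.

Otherwise every box meets the cube $\prod_j[b_j,b_j+w]$, so this cube contains an optimal center. Translate and scale it to the unit cube. Now $w=1$ and $(r^*)^2\le d$.

*(ii) Testing a threshold.* For $v\in[0,d]$, run Algorithm 1 with all boxes inner and $M=d$. Call the run successful if $\max_if_i(\bar z)\le3\delta$.

Suppose $v\ge(r^*)^2$. Then $G(\mu)\le0$ for every $\mu$, so Theorem 1 gives $\mathbb E\sum_i(f_i(\bar z)-\delta)_+\le\delta$. By Markov's inequality, the run succeeds with probability at least $1/2$. A test of $v$ consists of $O(\log(N/\delta))$ independent runs, and it succeeds if one of them does.

*(iii) Bisection.* Start with $[v_-,v_+]=[0,d]$ and any center in the cube. Test the midpoint. On success, make it the new $v_+$ and keep the center found. On failure, make it the new $v_-$. Stop when $v_+-v_-\le\delta$, which takes $O(\log(N/\delta))$ tests.

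The stored center always has squared distance at most $v_++3\delta$ from every box. With probability at least $1-1/N$, no test with $v\ge(r^*)^2$ fails. In that case $v_-\le(r^*)^2$, which proves the first claim.

For the second claim take $\delta=\varepsilon/8$. Then $r^2\le(1+2\varepsilon)(r^*)^2$, because $w\le2r^*$. ∎

### 4.1 Points with missing coordinates

A point with missing coordinates is a box whose intervals are single points or whole lines. Theorem 2 applies however many coordinates are missing, and its running time is nearly linear in the number of observed values.

This special case already contains a standard problem for first-order methods.

**Proposition 1.** *Let $A\in\{0,\pm1\}^{n\times d}$ have between one and three nonzeros in each row, and suppose $Ay\le q$ has a solution in $[-1,1]^d$. Let $0<\gamma\le1/6$. Then a vector violating each of these constraints by at most $4\gamma$ can be read off from a $(1+\gamma^2/10)$-approximate SIB of an instance with missing coordinates of size $O(n+d)$.*

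*Proof.* Append the rows $\pm y_j\le1$ to the system. We may assume $|q_i|\le3$. Let row $i$ have $k_i$ nonzeros, and put $c_i=\sqrt{4-k_i-2\gamma q_i}\in[0,2]$.

Add a coordinate $z_0$. Take the two boxes $\{z_0=2\}$ and $\{z_0=-2\}$, together with
$$\Omega_i=\{z:\ z_0=c_i,\ \ z_j=-A_{ij}\text{ whenever }A_{ij}\ne0\}.$$
At $z=(z_0,\gamma y)$,
$$\operatorname{dist}(z,\Omega_i)^2=4+2\gamma(A_iy-q_i)+\gamma^2\sum_{j:A_{ij}\ne0}y_j^2+z_0^2-2c_iz_0 .$$
A feasible $y$ with $z_0=0$ shows that $(r^*)^2\le4+3\gamma^2$. The approximate ball therefore has $r^2\le4+4\gamma^2$. The first two boxes force its center to satisfy $|z_0|\le\gamma^2$. The displayed identity then gives $A_iy-q_i\le4\gamma$. ∎

A running time of $\widetilde O(N\varepsilon^{-\nu})$ for boxes would thus solve these systems in time $\widetilde O((n+d)\gamma^{-2\nu})$. The best nearly linear bound we know for them is $\widetilde O((n+d)/\gamma)$ [14], which corresponds to $\nu=1/2$.

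### 4.2 Points

Point inputs may be rotated. Following [6], apply a randomized Hadamard transform [21], at cost $\widetilde O(nd)$. With high probability, every coordinate of every difference of two input points is then $O(r^*\sqrt{\log(nd)/d})$ in absolute value, and the same bound holds for $w$. So in Theorem 2 it suffices to take $\delta$ of order $\min\{1,\varepsilon d/\log(nd)\}$. This recovers the bound $\widetilde O(nd+n\sqrt{d/\varepsilon})$ of Allen-Zhu, Liao and Yuan [6].

### 4.3 Other input objects

Let $p_1,\dots,p_n$ be unit vectors, not all equal, and let $\gamma$ be the distance from the origin to their convex hull. The system $p_i^Tx>0$, $i\in[n]$, is feasible exactly when $\gamma>0$. Distinguishing $\gamma=0$ from $\gamma\ge\gamma_0$ is therefore the homogeneous form of linear feasibility. To our knowledge, no algorithm solves it in time $nd\cdot\mathrm{polylog}(nd/\gamma_0)$ for all $n$ and $d$.

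**Proposition 2.** *For $\gamma_0\in(0,1]$, distinguishing $\gamma=0$ from $\gamma\ge\gamma_0$ reduces to either of the following:*

*(i) one 2-approximate SIB of two polytopes, with input size $O(nd)$ and $R=O(1/\gamma_0)$;*

*(ii) $O(\log(2/\gamma_0))$ 2-approximate SIBs of $n$ balls, each with $R=O(1/\gamma_0^2)$.*

*Proof.* *(i)* In $\mathbb R^{d+1}$, take $\operatorname{conv}\{p_i\}\times\{0\}$ and the point $(0,\gamma_0/4)$. Then $2r^*=\sqrt{\gamma^2+\gamma_0^2/16}$. Its values in the two cases differ by a factor of more than 4.

*(ii)* By minimax duality, the squared SEB radius of the $p_i$ is the maximum of $1-\|\sum_i\mu_ip_i\|^2$ over probability vectors $\mu$. So this radius is $s^*=\sqrt{1-\gamma^2}$. For $0\le s<s^*$, the balls $B(p_i,s)$ have SIB radius $s^*-s$.

Start with $s=0$, and let $r$ be the reported radius. If $r<\gamma_0^2/4$, stop. Otherwise increase $s$ by $r/4$ and repeat.

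Each round multiplies $s^*-s$ by a factor in $[1/2,3/4]$ and leaves it at least $\gamma_0^2/16$. All diameters are at most 4, and the first call has $R\le2$. At the end, $s\le s^*<s+\gamma_0^2/4$. This distinguishes $s^*=1$ from $s^*\le1-\gamma_0^2/2$. ∎

Thus a nearly linear bound for polytopes or balls with even polylogarithmic dependence on $R$ would solve linear feasibility in nearly linear time. The same applies to the reduced polytopes of [1], which include ordinary polytopes.

## 5 Soft-margin SIB

To tolerate outliers, we let the ball miss a box at a price. We use squared distances, as in the usual support vector data description [22]. This differs from the soft-margin problem of [1], which uses unsquared distances. Write $d_i(z)=\operatorname{dist}(z,\Omega_i)$.

**Problem 2 (Squared soft-margin SIB).** Given $C>0$, minimize
$$J(z,v)=v+C\sum_{i=1}^n\big(d_i(z)^2-v\big)_+\qquad\text{over } z\in\mathbb R^d,\ v\ge0 .$$

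Let $J^*$ be the optimal value. Outliers can make $w^2$ much larger than $J^*$, so we need a different cube. Let $c$ minimize $\sum_id_i(z)^2$. It can be found coordinate by coordinate in $O(N\log N)$ time. For $u\ge0$ and $O\subseteq[n]$, put
$$\mathcal K(u)=c+[-\sqrt u,\sqrt u]^d,$$
$$J_O(z,u)=u+C\sum_{i\in O}\big(d_i(z)^2-u\big)+C\sum_{i\notin O}\big(d_i(z)^2-u\big)_+ .$$

**Lemma 4.** *Projecting $z$ onto $\mathcal K(u)$ does not increase $J_O(z,u)$. In particular, this holds for $J=J_\varnothing$.*

*Proof.* Fix all coordinates except $z_j$, and let $z_j>c_j+\sqrt u$. A box with $b_{ij}<c_j$ has $d_i(z)^2>u$. Its summand therefore has derivative $2(z_j-b_{ij})\ge\phi_{ij}'(c_j)$. For any other box, the one-sided derivatives of its summand are at least
$$-2(a_{ij}-z_j)_+\ge-2(a_{ij}-c_j)_+=\phi'_{ij}(c_j).$$
Since $\sum_i\phi_{ij}'(c_j)=0$, the function $J_O$ is nondecreasing in $z_j$ on this range. The range $z_j<c_j-\sqrt u$ is symmetric. Now project one coordinate at a time. ∎

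**Theorem 3.** *For every $C>0$ and $\varepsilon\in(0,1]$, one can compute in expected time $O(N\varepsilon^{-1/2}\log^5(N/\varepsilon))$ a pair $(z,v)$ that satisfies $J(z,v)\le(1+\varepsilon)J^*$ with probability at least $1-1/N$.*

*Proof.* If $C\ge1$, then $J(z,v)\ge\max_id_i(z)^2$. Hence $J^*=(r^*)^2$, and Theorem 2 applies. If $C\le1/n$, then $J(z,v)\ge C\sum_id_i(z)^2$, so $(c,0)$ is optimal. Assume now that $1/n<C<1$, and put $\delta=\varepsilon/12$.

*(i) The search range.* The function $h(v)=\min_zJ(z,v)$ is convex. It satisfies $h(v)\ge v$, and its slopes are at most 1. Let $U=C\sum_id_i(c)^2$, which we may assume is positive. Since $J(z,v)\ge C\max_id_i(z)^2$, we have $U/n\le J^*\le U$.

Put $v_0=\delta U/n$, and let $v^*$ be the larger of $v_0$ and a minimizer of $h$. Then $v^*\in[v_0,U]$, the function $h$ is nondecreasing on $[v^*,\infty)$, and $h(v^*)\le(1+\delta)J^*$.

*(ii) Testing a threshold.* Given $v\in[v_0,U]$, let $O$ consist of the boxes that miss $\mathcal K(9v)$, and let the others be inner. Scale this cube to the unit cube, which divides squared distances by $36v$. Run Algorithm 1 with the scaled threshold and accuracy $\delta/36$. Since $\sum_id_i(c)^2/v\le n^2/\delta$, we can take $M=(N/\delta)^{O(1)}$.

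Return to the original scale. Put $v'=(1+\delta)v$, let $\hat z$ be the projection of $\bar z$ onto $\mathcal K(v')$, and let $\hat h=J(\hat z,v')$. Every outer box has $d_i(\hat z)\ge3\sqrt v-\sqrt{v'}\ge\sqrt{v'}$. With Lemma 4, this gives
$$\hat h=J_O(\hat z,v')\le J_O(\bar z,v').$$
Extend $\mu$ by $\mu_i=1$ for $i\in O$, and define the affine function
$$L(u)=u+C\min_{z\in\mathcal K(9v)}\sum_{i=1}^n\mu_i\big(d_i(z)^2-u\big).$$
By Lemma 4, $L(u)\le h(u)$ for $0\le u\le9v$. By Theorem 1, $\mathbb E[\hat h-L(v)]\le\delta v+C\delta v\le2\delta v$.

Call the run successful if $\hat h\le L(v)+4\delta v$. If $v\ge v^*$, then always $\hat h\ge h(v')\ge h(v)\ge L(v)$. Markov's inequality then gives success with probability at least $1/2$.

A test makes $O(\log(N/\varepsilon))$ runs and uses a successful one if there is any. We will make $O(\log(N/\varepsilon))$ tests. With probability at least $1-1/N$, all tests with $v\ge v^*$ succeed, and we assume this from now on.

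*(iii) Bisection.* Start from $[v_0,U]$ and test the midpoint $v$. Keep the lower half if the test succeeds and $L$ has nonnegative slope. Otherwise keep the upper half. When the interval has length at most $v_0$, test its upper endpoint. Return the best pair $(\hat z,v')$ seen.

We claim that some test produces
$$(1-4\delta)\hat h\le(1+\delta)h(v^*). \tag{9}$$
Since $v\le\hat h$, every successful test satisfies $(1-4\delta)\hat h\le L(v)$.

If $v^*$ is never discarded, the last test has $v^*\le v\le v^*+v_0$. It succeeds, and $L(v)\le h(v)\le h(v^*)+v_0$. As $v_0\le\delta h(v^*)$, this gives (9).

Otherwise, consider the test $v$ that discards $v^*$. There are three cases.

- If $v^*<v$, the test succeeded and $L$ has negative slope. Hence $L(v)\le L(v^*)\le h(v^*)$.
- If $v<v^*\le9v$, the test succeeded and $L$ has nonnegative slope. The same inequalities hold.
- If $v^*>9v$, the test again succeeded with nonnegative slope. Then $h(9v)\ge L(v)\ge h(v')-4\delta v$. Since $9v-v'\ge7v$, convexity shows that the slopes of $h$ beyond $9v$ are at least $-\delta$. Hence $L(v)\le h(9v)\le h(v^*)+\delta v^*\le(1+\delta)h(v^*)$.

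This proves (9). The returned value is therefore at most $(1+\delta)^2J^*/(1-4\delta)\le(1+\varepsilon)J^*$. The running time follows from Theorem 1. ∎

## 6 Discussion

We have shown that the SIB of boxes can be approximated in nearly linear time at the accelerated rate known for points, whatever the diameter of the input or the pattern of missing coordinates. The same holds for support vector data description of such data.

The algorithm is randomized and sequential. We have not implemented it or tried to optimize its constants and logarithmic factors. It would be useful to know whether a deterministic or parallel algorithm achieves the same bound, and whether the bound $\widetilde O(nd+n\sqrt{d/\varepsilon})$ holds for all boxes. Our analysis does not cover the unsquared soft-margin problem of [1], because its penalty is not a convex function of the squared distances.
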